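\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\wh}{\widehat}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par}
\newcommand{\refmark}{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1 }

\begin{document}

\begin{center}
{\LARGE\bf Feature screening via Chatterjee's coefficient: exact thresholds and optimality for rare responses\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
XI-SIS ranks predictors by Chatterjee's coefficient of correlation and is meant to apply to any nonconstant response. Existing guarantees, however, contain constants that depend on the law of the response, and they do not locate the signal strength at which the procedure starts to work. We prove a Bernstein inequality and a sure screening property with universal constants. We then determine the exact critical signal of XI-SIS for arbitrary response laws, which may change with the sample size. It is given by an entropic transport problem. When the response is rare, as with imbalanced binary or zero-inflated data, and the critical signal does not vanish too fast, no screening procedure can improve on it, even in the leading constant. For example, with $n_1$ expected cases among $n$ observations, $1\ll n_1\ll n$, the limit on the dimension $p$ at a fixed signal $\delta$ is $\log p\sim\delta n_1\log(n/n_1)$, and XI-SIS attains it.
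\end{abstract}

\section{Introduction}

When predictors far outnumber observations, an analysis often begins by discarding those that show little marginal association with the response. Fan and Lv (2008) asked that such a step keep all relevant predictors with probability tending to one, and called this the sure screening property. Model-free procedures with this property include distance correlation screening (Li et al.\ 2012) and the Kolmogorov filter (Mai and Zou 2013).

Chen (2020) proposed XI-SIS, which ranks the predictors by the coefficient $\wh\omega_k$ of Chatterjee (2021). Assuming only that the response is not constant, that paper states the inequality
\begin{equation}\label{chen}
\pr\Big(\max_{k\le p}|\wh\omega_k-\omega_k|>cn^{-\kappa}\Big)
\le p\Big\{\frac{3}{2cKn^{1-\kappa}}+3\exp\big(-2c^2K^2n^{1-2\kappa}/9\big)\Big\},
\end{equation}
where $\omega_k$ is the population coefficient, together with a corresponding sure screening bound. This result is limited in three ways. The first term is polynomial, so the bound is empty when $p\gg n$. There is no allowance for bias, which a bound uniform over joint laws must make (Section~\ref{coef}). Finally, $K$ is at most the denominator of $\omega_k$, which is about $\varepsilon^2$ for a binary response of prevalence $\varepsilon$. The exponential term is therefore small only if there are many more than $n^{3/4}$ cases. The bounded difference inequality that Chatterjee (2021) proved for the numerator has the same restriction.

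Later work obtained purely exponential bounds for related statistics. Deng and Zhang (2022) treated a sliced estimator under variation and tail conditions. Chen et al.\ (2026) studied the multiple-neighbour coefficient of Lin and Han (2023) for censored data. Their bounds are at best of order $p\exp(-c'n^{1-2\kappa})$, and the dependence of $c'$ on the response is not tracked. More is known for a predictor that is independent of the response. Liu et al.\ (2026) proved Cram\'er-type moderate deviations for continuous data, and Zou et al.\ (2026) proved Bernstein and Bennett inequalities, without sharp constants, for a class of permutation statistics that contains Chatterjee's. For other statistics, the information in rare-event data is known to be governed by the number of cases (Wang 2020; arXiv:2506.13671). To our knowledge, no earlier result gives sure screening for XI-SIS uniformly over responses, or its exact threshold for a general response.

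This paper gives both, for the unmodified procedure. First, we replace (\ref{chen}) by an exponential inequality with universal constants. For a binary response its screening exponent has order $\min(n^{1-2\kappa},\varepsilon n^{1-\kappa})$ in place of $\varepsilon^4n^{1-2\kappa}$. Second, we find the critical signal of XI-SIS with its exact constant. A single formula covers the Gaussian, Poisson and large deviation regimes. Third, we show that for rare responses this signal is optimal among all procedures: in rate over a polynomial range of signals, and in constant for signals that are fixed or decay slowly. This contrasts with the known inefficiency of Chatterjee's coefficient for continuous data (Shi et al.\ 2022).

Section~\ref{notation} fixes the notation and Section~\ref{method} states the results. Section~\ref{examples} evaluates the threshold for three types of response, and Section~\ref{summary} lists what remains open. The proofs are in the Appendices.

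\section{Notation and Models}\label{notation}

We observe $n\ge4$ independent copies of $(X_1,\dots,X_p,Y)$, with responses $Y_1,\dots,Y_n$. The response is real and not almost surely constant. The joint law is otherwise arbitrary, and both it and $p$ may depend on $n$. Let $\mu$ be the law of $Y$, and put $F(t)=\pr(Y\le t)$, $G(t)=\pr(Y\ge t)$ and $T=\{t:G(t)<1\}$. Define
\[
D=\int G(1-G)\,d\mu,\qquad R=\mu(T),\qquad \lambda=D/R\in(0,1/4],\qquad N=n\lambda .
\]
We call $N$ the \emph{effective sample size}. Three models serve as illustrations. A continuous response has $\lambda=1/6$. A Bernoulli($\varepsilon$) response has $D=\varepsilon^2(1-\varepsilon)$ and $\lambda=\varepsilon(1-\varepsilon)$. A zero-inflated response, which is $0$ with probability $1-\varepsilon$ and otherwise positive and continuous, has $\lambda=\varepsilon/2-\varepsilon^2/3$.

From now on $c$ and $C$ are positive universal constants that may change from line to line, and $A\lesssim B$ means $A\le CB$. We write $I(\cdot)$ for an indicator, $\KL$ for relative entropy, and $H(u)=(1+u)\log(1+u)-u$.

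\section{The Methodology and Main Results}\label{method}

\subsection{The coefficient, its bias and its rate function}\label{coef}

Let $G_k(t\mid x)=\pr(Y\ge t\mid X_k=x)$. The population coefficient (Dette et al.\ 2013; Chatterjee 2021) is
\[
\omega_k=\xi(X_k,Y)=D^{-1}\int\var\{G_k(t\mid X_k)\}\,d\mu(t)\in[0,1].
\]
It vanishes if and only if $X_k$ and $Y$ are independent. Sort the sample so that $X_{k,(1)}\le\dots\le X_{k,(n)}$, breaking ties at random and independently for each $k$. Let $y_1,\dots,y_n$ be the responses in this order, $r_i=\#\{j:y_j\le y_i\}$ and $\ell_i=\#\{j:y_j\ge y_i\}$. Chatterjee's estimator is
\begin{equation}\label{est}
\wh\omega_k=1-\frac{n\sum_{i=1}^{n-1}|r_{i+1}-r_i|}{2\sum_{i=1}^n\ell_i(n-\ell_i)},
\end{equation}
with $\wh\omega_k=0$ if all responses are equal.

Reading indices modulo $n$, define the bias term
\[
b_k=\frac1{2nD}\,E\sum_{i=1}^n\int\big\{G_k(t\mid X_{k,(i+1)})-G_k(t\mid X_{k,(i)})\big\}^2d\mu(t).
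\]
Centring both terms at $G(t)$ shows that $0\le b_k\le2\omega_k$. Suppose that, for each $t$, the function $G_k(t\mid\cdot)$ has at most $L$ monotone pieces. The sum over $i$ is then at most $2L$ for $t\in T$ and is zero otherwise, so
\begin{equation}\label{pieces}
b_k\le L/N .
\end{equation}
A bias term cannot be avoided. Let $X_k$ be uniform on $(0,1)$, and let $Y$ indicate that the fractional part of $jX_k$ is below $1/2$. Then $\omega_k=1$, but for fixed $n$ the law of $\wh\omega_k$ tends to its law under independence as $j\to\infty$. See B\"ucher and Dette (2024) for this lack of weak continuity.

The exact threshold involves the kernel
\[
h(y,y')=D^{-1}\int_T\{I(y\ge t)-G(t)\}\{I(y'\ge t)-G(t)\}\,d\mu(t).
\]
It is positive semidefinite, with $|h|\le1/\lambda$, $\int h(y,y')\,d\mu(y')=0$ and $\int h(y,y)\,d\mu(y)=1$. A \emph{coupling} is a law $\nu$ of a pair $(Y,Y')$ with both marginals $\mu$, and $\MI(\nu)=\KL(\nu\,\|\,\mu\otimes\mu)$ is its mutual information. Define
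\begin{equation}\label{J}
J(\delta)=\inf\Big\{\MI(\nu):\ \nu\text{ is a coupling},\ \int h\,d\nu\ge\delta\Big\}.
\end{equation}
The constraint is equivalent to $E_\nu|F(Y)-F(Y')|\le2D(1-\delta)$. The function $J$ is convex, vanishes for $\delta\le0$, and is positive for $\delta>0$ by Pinsker's inequality. It is finite for $\delta<1$: cut the range of $F(Y)$ into finitely many short intervals, and draw $Y$ and $Y'$ independently within a common interval. Hence $J$ is continuous and strictly increasing on $[0,1)$. For a fixed law and a fixed deviation, rate functions of this kind are classical for pair empirical measures (Dembo and Zeitouni 1998) and random permutations (Mukherjee 2016). Here both $\mu$ and $\delta$ may vary with $n$.

\subsection{Feature Screening Method}

The active set is $\cI=\{k:\omega_k>0\}$, of size $q\ge1$. For a threshold $\tau>0$, the XI-SIS procedure of Chen (2020) selects
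\[
\wh\cI=\{k:\wh\omega_k\ge\tau\}.
\]
Alternatively, one keeps the $d$ predictors with the largest $\wh\omega_k$. If $\wh\cI=\cI$ for some $\tau$, this list contains $\cI$ for every $d\ge q$. Our exact recovery results therefore also apply to the ranking rule, which needs no knowledge of $\mu$.

\subsection{Theoretical Results}

Put $M(\tau)=N\tau^2/(\lambda+\tau)$. This is within a factor of two of $\min(n\tau^2,N\tau)$.

\begin{theorem}\label{thm1}
For every joint law, every $k$ and every $z>0$,
\begin{equation}\label{bern}
\pr\big(|\wh\omega_k-\omega_k+b_k|>z\big)\le C\exp\Big(-\frac{cNz^2}{\lambda+\omega_k+z}\Big).
\end{equation}
If $\omega_k\ge2\tau$ and $b_k\le\omega_k/4$ for all $k\in\cI$, then
\[
\pr(\wh\cI\supseteq\cI)\ge1-Cqe^{-cM(\tau)},\qquad
\pr(\wh\cI=\cI)\ge1-Cpe^{-cM(\tau)}.
\]
\end{theorem}

Summing (\ref{bern}) over $k$ gives the replacement for (\ref{chen}). For $\tau$ of order $n^{-\kappa}$, the whole range $\log p=o(n^{1-2\kappa})$ is available, uniformly over all responses with $\lambda\ge n^{-\kappa}$. By (\ref{pieces}), the bias condition allows up to $N\omega_k/4$ monotone pieces.

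The next result identifies the exponent that competes with the dimension.

\begin{theorem}\label{thm2}
For every joint law, every $\delta\in(0,1)$ and every $z>0$,
\[
\pr\Big(\max_{k\notin\cI}\wh\omega_k>\delta+z\Big)\le p\,e^{-nJ(\delta)}+C\exp\Big(-\frac{cNz^2}{\lambda+\delta+z}\Big).
\]
Moreover, $J(\delta)\ge\lambda^2H(\delta/\lambda)$.
\end{theorem}

The first term has no unspecified constant, and the second is not multiplied by $p$. This leads us to define the \emph{critical signal} $\delta_n$ through the condition
\begin{equation}\label{crit}
nJ(\delta_n)=\log p,\qquad 0<\delta_n<1,\qquad M_n:=M(\delta_n)\to\infty .
\end{equation}
The last requirement says that $n\delta_n^2\to\infty$ and $N\delta_n\to\infty$, however slowly. Since $H(u)\ge u^2/(2+2u)$ for $u\ge0$, it implies $\log p\ge M_n/2\to\infty$.

\begin{theorem}\label{thm3}
Consider any sequence of joint laws satisfying (\ref{crit}), and fix $\eta\in(0,1)$.
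\begin{enumerate}
\item[(a)] Suppose that $\min_{k\in\cI}\omega_k\ge(1+\eta)\delta_n$, $\max_{k\in\cI}b_k/\omega_k\to0$ and $\log q=o(M_n)$. Then $\pr(\wh\cI=\cI)\to1$ for $\tau=(1+\eta/2)\delta_n$.
\item[(b)] Suppose that $Y$ and the inactive predictors are mutually independent and that $q\le p/2$. Then
\[
\delta_n^{-1}\max_{k\notin\cI}\wh\omega_k\to1\quad\text{in probability}.
\]
If $\log d=o(\log p)$, a given active predictor with $\omega_k\le(1-\eta)\delta_n$ is among the $d$ top-ranked predictors with probability tending to zero.
\end{enumerate}
\end{theorem}

Part (a) allows any dependence among the predictors. We now ask whether another procedure could succeed below $\delta_n$. Let $\varepsilon=1-\max_y\mu\{y\}$, and call the response \emph{rare} if $\varepsilon\to0$.

\begin{theorem}\label{thm4}
Consider any sequence of response laws satisfying (\ref{crit}), with $\varepsilon\to0$ and
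\[
a:=\limsup_{n\to\infty}\frac{\log(1/\delta_n)}{\log(1/\varepsilon)}<1 .
\]
Fix $\eta\in(0,1-a)$. For all large $n$ there are joint laws $P_1,\dots,P_p$ with response law $\mu$ such that, under $P_k$,
\[
\cI=\{k\},\qquad \omega_k\ge(1-a-\eta)\delta_n,\qquad b_k\le2/N,
\]
and such that the following holds. Every procedure that selects a set $\mathcal S$ of at most $d$ predictors, with $\log d=o(\log p)$, satisfies
\[
\frac1p\sum_{k=1}^pP_k(k\in\mathcal S)\to0,
\]
even if it knows $P_1,\dots,P_p$.
\end{theorem}

These laws meet the bias and sparsity conditions of Theorem~\ref{thm3}(a). The minimax signal for sure screening under those conditions therefore lies asymptotically between $(1-a)\delta_n$ and $\delta_n$. Thus XI-SIS is rate optimal whenever $a<1$. It has the optimal constant whenever $a=0$, and in particular when $\delta_n$ is bounded away from zero.

\section{Examples}\label{examples}

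\subsection{Example 1: Continuous Response}

The eigenvalues of $h$ are $6/(\pi j)^2$, $j\ge1$, so $\iint h^2\,d\mu\,d\mu=2/5$. It follows that $J(\delta)\sim5\delta^2/4$ as $\delta\to0$. The upper bound comes from the coupling with density $1+5\delta h/2$, and the lower bound from (\ref{DV}) with $\theta=5\delta/2$. Hence $\delta_n\sim\{4\log p/(5n)\}^{1/2}$ when $p\to\infty$ and $\log p=o(n)$. This agrees with the Gaussian tail found by Liu et al.\ (2026).

\subsection{Example 2: Binary Response}

Let $\pr(Y=1)=\varepsilon\to0$. There is a single coupling with $\int h\,d\nu=\delta$, namely the one with $\nu\{(1,1)\}=\varepsilon^2+\lambda\delta$. Therefore
\[
J(\delta)=\varepsilon^2H\Big(\frac{\delta(1-\varepsilon)}{\varepsilon}\Big)+2\lambda H(-\delta)+(1-\varepsilon)^2H\Big(\frac{\delta\varepsilon}{1-\varepsilon}\Big)\sim\varepsilon^2H(\delta/\varepsilon).
\]
The equivalence is uniform in $\delta\in(0,1)$, because the first term has order $\varepsilon\delta\log(1+\delta/\varepsilon)$ and the others are $O(\varepsilon\delta^2)$. So the lower bound on $J$ in Theorem~\ref{thm2} is asymptotically attained. The table gives the critical dimension of XI-SIS, with $\varepsilon=n^{-\alpha}$ in the first two rows.
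\begin{center}\small
\begin{tabular}{lllll}
\hline
Signal & Range & Critical $\log p$ & Exponent in (\ref{chen}), at most & Optimal in\\
\hline
$n^{-\kappa}$ & $0<\alpha<\kappa<1/2$ & $n^{1-2\kappa}/2$ & $O(n^{1-4\alpha-2\kappa})$ & not claimed\\
$n^{-\kappa}$ & $0<\kappa<\alpha<1-\kappa$ & $(\alpha-\kappa)n^{1-\alpha-\kappa}\log n$ & $O(n^{1-4\alpha-2\kappa})$ & rate\\
fixed $\delta$ & $n\varepsilon\to\infty$ & $\delta n\varepsilon\log(1/\varepsilon)$ & $O(n\varepsilon^4)$ & constant\\
\hline
\end{tabular}
\end{center}
In the last row, $\log p$ exceeds the expected number of cases by an unbounded factor. Adding controls thus continues to raise the admissible dimension at a given value of $\omega_k$.

\subsection{Example 3: Zero-Inflated Response}

For the zero-inflated model with $\varepsilon\to0$ and fixed $\delta\in(0,1)$,
\[
J(\delta)\sim\big(1-\sqrt{1-\delta}\big)\,\varepsilon\log(1/\varepsilon).
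\]
To see this, put $w(y)=F(y)-F(0)$. Given $Y>0$, the variable $w(Y)$ is uniform on $(0,\varepsilon)$. Also $D\sim\varepsilon^2/2$, and $D\int h\,d\nu=E_\nu\min\{w(Y),w(Y')\}-\varepsilon^3/3$. A coupling with $\nu(Y>0,Y'>0)=v\varepsilon$ therefore has $\int h\,d\nu\le2v-v^2+o(1)$. By data processing it also has $\MI(\nu)\ge v\varepsilon\{\log(v/\varepsilon)-1\}$.

Conversely, cut the upper tail of mass $v\varepsilon$ into $j$ cells of equal mass, take the remainder as one cell, and draw $Y,Y'$ independently within a common cell. This gives $\MI(\nu)\sim v\varepsilon\log(1/\varepsilon)$ and $\int h\,d\nu\ge2v-v^2-2/j-o(1)$. Taking $j$ large proves the formula.

Consequently, if $n\varepsilon\to\infty$ and $\log p/\{n\varepsilon\log(1/\varepsilon)\}\to v\in(0,1)$, the minimax signal tends to $2v-v^2$, and XI-SIS attains it.

\section{Summary}\label{summary}

XI-SIS has a sure screening guarantee in which the law of the response enters through one effective sample size. Its critical signal solves $nJ(\delta_n)=\log p$. For rare responses with $\delta_n=\varepsilon^{o(1)}$, no procedure does better. For $0<a<1$ we have determined the minimax signal only up to the factor $1-a$, and we claim no optimality outside the setting of Theorem~\ref{thm4}. As in Chen (2020), a predictor is active when it is marginally dependent on the response, so effects that appear only jointly are not covered.

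\appendix

\section{A Comparison Lemma}\label{appA}

Fix a median $m$ of $\mu$, and put
\[
B_+=T_+=(m,\infty),\qquad B_-=(-\infty,m),\qquad T_-=T\cap(-\infty,m].
\]
Let $\beta_\pm=\mu(B_\pm)\le1/2$ and $R_\pm=\mu(T_\pm)$. Then $T=T_+\cup T_-$ and $R_+=\beta_+$. Put $A_t=[t,\infty)$ for $t>m$ and $A_t=(-\infty,t)$ for $t\le m$. With $\gamma(t)=\mu(A_t)$ we have $\gamma\le\beta_\pm$ on $T_\pm$ and $D=\int\gamma(1-\gamma)\,d\mu$.

The thresholds $t>m$ and $t=m$ give $D\ge\beta_+^2/4+\mu\{m\}\beta_-/2$. At least one of $\mu\{m\}$ and $\beta_+$ is $1/4$ or more, so
\begin{equation}\label{size}
\beta_+^2\le4D,\qquad \beta_-\le32D,\qquad R_\pm\beta_\pm\le32D .
\end{equation}
If $\beta_-=0$, then $T_-$ is empty, $R=\beta_+$ and $D\le R^2$. If $\beta_->0$, then $m\in T$ and $R\ge1/2$. In both cases $\lambda\le R$. A side with $\beta_\pm=0$ contributes nothing and is omitted throughout.

Define
\[
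g_\pm(y,y')=\int_{T_\pm}I(y\in A_t)I(y'\in A_t)\,d\mu(t),\qquad \Gamma_\pm=\int_{T_\pm}\gamma^2d\mu\le R_\pm\beta_\pm^2,
\]
and let $g=g_++g_-$ and $\Gamma=\Gamma_++\Gamma_-\le D$. For an arrangement $\mathbf y=(y_1,\dots,y_n)$ of the responses, with $y_{n+1}=y_1$, let $\wh\omega(\mathbf y)$ be the statistic (\ref{est}). Put
\[
W(t)=\frac1n\sum_{i=1}^nI(y_i,y_{i+1}\in A_t),\qquad
S(\mathbf y)=\frac{\int_T W\,d\mu-\Gamma}{D}=\frac1{nD}\sum_{i=1}^n\{g(y_i,y_{i+1})-\Gamma\}.
\]
Finally, let $r(s,x)=\sqrt{x/n}+\sqrt{sx/N}+x/N$.

\begin{lemma}\label{comp}
There is a universal $c_0\in(0,1)$ with the following property. For $1\le x\le c_0N$ there is an event, determined by the responses and of probability at least $1-Ce^{-x}$, on which all arrangements $\mathbf y$ satisfy
\[
|\wh\omega(\mathbf y)-S(\mathbf y)|\le C\,r(|S(\mathbf y)|,x).
\]
\end{lemma}

\noindent\emph{Proof.} Let $\wh\mu$ be the empirical law of the responses, $\wh F$ its distribution function, $\wh\gamma(t)=\wh\mu(A_t)$ and $\wh D=\int\wh\gamma(1-\wh\gamma)\,d\wh\mu$. Almost surely, $\wh\gamma$ and $W$ vanish off $T$. The cyclic sequence $I(y_i\ge t)$ changes value $2n\{\wh\gamma(t)-W(t)\}$ times. Integrating this count against $\wh\mu$ gives, when $\wh D>0$,
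\begin{equation}\label{identity}
\wh\omega(\mathbf y)=\frac{\int(W-\wh\gamma^2)\,d\wh\mu}{\wh D}+\frac{|\wh F(y_1)-\wh F(y_n)|}{2n\wh D}.
\end{equation}
The count is at most $4n\wh\gamma(1-\wh\gamma)$, which also shows that $|\wh\omega|\le1$ always.

\step{1}{Choose the event.}
Put $u=x/n\le c_0\lambda$. Let $e_+$, $e_-$ and $e_0$ be the suprema of $|\wh\mu-\mu|$ over the subintervals of $B_+$, $B_-$ and $\mathbb R$. Apply Bernstein's inequality to the number of responses in each of these sets, and the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on that number. With probability at least $1-Ce^{-x}$,
\[
e_\pm\lesssim\sqrt{\beta_\pm u}+u,\qquad e_0\lesssim\sqrt u .
\]
We work on this event. Since $u\le R$, we have $e_+\lesssim\sqrt{Ru}$, and $\wh\mu(T)\lesssim R$. Also $Ru\le D$. If the negative side is present, then $R\ge1/2$ and $u\le2D$, so $e_-\lesssim\sqrt{Du}\lesssim D$.

The level sets of a monotone function $f\ge0$ are intervals. Hence $|\int f\,d(\wh\mu-\mu)|$ is at most $e_+\sup f$ on $T_+$, and at most $e_0\sup f$ on $T_-$. This applies to $\gamma(1-\gamma)$, $\gamma^2$ and $W$.

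\step{2}{Bound the terms that do not depend on the arrangement.}
By Step 1 and (\ref{size}),
\begin{align}
|\wh D-D|&\le e_+(2\beta_++e_+)+e_-+\beta_-e_0\lesssim\sqrt{RDu}=D\sqrt{x/N},\label{den}\\
\Big|\int\wh\gamma^2d\wh\mu-\Gamma\Big|&\lesssim\beta_+^2e_++e_+^3+e_-(\beta_-+e_-)+\beta_-^2e_0\lesssim D\sqrt u+Ru.\label{gam}
\end{align}
For small $c_0$ we get $\wh D\ge D/2$, so the last term of (\ref{identity}) is at most $C/N$. Moreover, $-D\le DS\le\int\wh\gamma\,d\mu\le2D+\beta_+e_++e_-\lesssim D$, so $|S|\le C$.

\step{3}{Bound the remaining term.}
On $T_-$ we have $W\le\beta_-+e_-\lesssim D$, so $|\int_{T_-}W\,d(\wh\mu-\mu)|\lesssim D\sqrt u$.

Let $n\overline W$ be the number of adjacent pairs with both entries above $m$, so that $W\le\overline W$ on $T_+$. List the minima of these pairs in increasing order. Each observation belongs to two pairs, so at least $j/2$ responses are above $m$ and not above the $j$th minimum. Summing over $j$ gives
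\[
\overline W^2/4\le\int_{T_+}W\,d\wh\mu\le D|S|+\Gamma+e_+\overline W .
\]
Since $\Gamma\le\beta_-^2+\beta_+^3$, it follows that $\overline W\lesssim e_++\sqrt{D|S|}+\beta_-+\beta_+^{3/2}$. Now $e_+\beta_-\lesssim D\sqrt u$ and $e_+\beta_+^{3/2}\lesssim\beta_+^2\sqrt u+Ru$. Therefore
\[
\Big|\int_{T_+}W\,d(\wh\mu-\mu)\Big|\le e_+\overline W\lesssim D\sqrt u+\sqrt{RD|S|u}+Ru=D\,r(|S|,x).
\]
With (\ref{gam}), the first numerator in (\ref{identity}) is within $CD\,r(|S|,x)$ of $DS$. By (\ref{den}), dividing by $\wh D$ instead of $D$ adds at most $C|S|\sqrt{x/N}\lesssim r(|S|,x)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm1}}\label{appB}

Fix $k$ and let $\mathbf y$ be the arrangement induced by $X_k$. Break ties by independent uniform marks, regarded as part of the observations. Let $\mathcal X$ denote the values of $X_k$ and the marks. Given $\mathcal X$, the $y_i$ are independent. Put $p_i(t)=\pr(y_i\in A_t\mid\mathcal X)$.

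\step{1}{Compute the mean of $S$.}
In $L^2(\mu)$,
\[
E\{g(y_i,y_j)\mid\mathcal X\}=\langle p_i,p_j\rangle=\tfrac12\big(\|p_i\|^2+\|p_j\|^2-\|p_i-p_j\|^2\big),\qquad i\ne j.
\]
Since $E\sum_i\|p_i\|^2=n(D\omega_k+\Gamma)$, we obtain $ES=\omega_k-b_k$.

\step{2}{Prove concentration of $S$.}
We use the entropy method. Fix a side, and put $f=g_\pm/R_\pm\in[0,1]$ and $Z=\sum_if(y_i,y_{i+1})$. Let $v_i=R_\pm^{-1}\int_{T_\pm}p_i^2\,d\mu$. Then $\sum_iv_i$ is a sum of $n$ independent variables in $[0,1]$, with mean $v\le n(D\omega_k+\Gamma_\pm)/R_\pm$. As in Step 1, $E\{f(y_i,y_j)\mid\mathcal X\}\le(v_i+v_j)/2$ for $i\neq j$.

Let $Z_j$ be the cyclic sum after observation $j$ is deleted. If that observation has position $i$, then
\[
Z-Z_j=f(y_{i-1},y_i)+f(y_i,y_{i+1})-f(y_{i-1},y_{i+1})\in[-1,2].
\]
Hence $V:=\sum_j(Z-Z_j)^2\le4\sum_ef_e$, where $e$ runs over the $2n$ pairs $(i,i+1)$ and $(i,i+2)$, and $f_e$ is the value of $f$ on the pair. Each pair meets at most six others, so the pairs split into seven classes of disjoint pairs. Apply H\"older's inequality across classes, conditional independence within classes, and $e^s\le1+2s$ on $[0,1]$. This gives
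\[
E(e^{V/28}\mid\mathcal X)\le\exp\Big\{\frac27\sum_eE(f_e\mid\mathcal X)\Big\}\le\exp\Big(\frac47\sum_iv_i\Big),
\qquad\text{so}\quad Ee^{V/28}\le e^{2v}.
\]

Write $\Ent(U)=E(U\log U)-EU\log EU$ and $\phi(s)=e^s-s-1$. Theorem 6.6 of Boucheron et al.\ (2013) applies to a function $Z$ of independent variables and any functions $Z_j$ that omit the $j$th variable. It states that, for all real $s$,
\[
\Ent(e^{sZ})\le\sum_jE\big[e^{sZ}\phi\{-s(Z-Z_j)\}\big].
\]
We have $\phi(s)\le s^2$ on $[-1,1]$. For $|s|\le1/8$, the variational formula for entropy then gives
\[
\Ent(e^{sZ})\le s^2E(Ve^{sZ})\le28s^2\{\Ent(e^{sZ})+2vEe^{sZ}\}.
\]
Thus $\Ent(e^{sZ})\le112vs^2Ee^{sZ}$. The derivative of $s^{-1}\log Ee^{sZ}$ is $\Ent(e^{sZ})/(s^2Ee^{sZ})$, so integration yields $\log Ee^{s(Z-EZ)}\le112vs^2$ for $|s|\le1/8$. By Chernoff's bound, $|Z-EZ|\lesssim\sqrt{vx}+x$ with probability at least $1-2e^{-x}$.

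By (\ref{size}), $R_\pm^2v\lesssim n(RD\omega_k+D^2)$. Multiplying by $R_\pm/(nD)$ and adding the two sides shows that $|S-ES|\lesssim r(\omega_k,x)$ with probability at least $1-4e^{-x}$.

\step{3}{Deduce the inequality and sure screening.}
We have $|ES|\le\omega_k$ and $r\{s+Cr(s,x),x\}\lesssim r(s,x)$. For $1\le x\le c_0N$, Lemma~\ref{comp} therefore gives
\[
\pr\{|\wh\omega_k-\omega_k+b_k|>Cr(\omega_k,x)\}\le Ce^{-x}.
\]
After enlarging $C$, this is trivial for $x<1$. It is also trivial for $x>c_0N$, since the deviation is at most $2$. The choice $x=cNz^2/(\lambda+\omega_k+z)$, with $c$ small, makes $Cr(\omega_k,x)\le z$ and proves (\ref{bern}).

Missing an active predictor requires a deviation larger than $\omega_k/4$. Selecting an inactive one requires a deviation of at least $\tau$. Since $M$ is increasing, each has probability at most $Ce^{-cM(\tau)}$. A union bound completes the proof. \hfill$\square$

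\section{Proof of Theorem~\ref{thm2}}\label{appC}

\step{1}{Describe the optimal coupling.}
Let $\theta>0$ be a subgradient of $J$ at $\delta$. We use the solvability of the Schr\"odinger system (Carlier and Laborde 2020). It states that, for bounded measurable $h$, there are bounded measurable $\varphi_1,\varphi_2$ such that
\[
K(y,y')=\exp\{\theta h(y,y')+\varphi_1(y)+\varphi_2(y')\}
\]
is the $\mu\otimes\mu$-density of a coupling $\nu$. Put $\Lambda=-\int(\varphi_1+\varphi_2)\,d\mu$. Every coupling $\nu'$ satisfies
\[
\MI(\nu')=\KL(\nu'\|\nu)+\theta\int h\,d\nu'-\Lambda .
\]
Taking $\nu'=\nu$ gives $\Lambda\le\sup_s\{\theta s-J(s)\}=\theta\delta-J(\delta)$. For a minimizing sequence $\nu_j$ in (\ref{J}),
\[
\KL(\nu_j\|\nu)+\theta\Big(\int h\,d\nu_j-\delta\Big)+\{\theta\delta-J(\delta)-\Lambda\}=\MI(\nu_j)-J(\delta)\to0 .
\]
All three terms on the left are nonnegative. Hence $\nu_j\to\nu$ in total variation, and
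\[
\int h\,d\nu=\delta,\qquad \MI(\nu)=J(\delta),\qquad \Lambda=\theta\delta-J(\delta).
\]
The transposes of the $\nu_j$ also form a minimizing sequence, so $\nu$ is symmetric. Thus $\varphi_1-\varphi_2$ is constant almost everywhere, and we may write
\[
\log K(y,y')=\theta h(y,y')-\psi(y)-\psi(y')+\Lambda,\qquad \int\psi\,d\mu=\Lambda .
\]
By the Schur product theorem, $K$ is positive semidefinite.

The identity $\int K(y,y')\,d\mu(y')=1$ has two consequences, outside a null set. Jensen's inequality gives $\psi\ge0$, and the bound $|h|\le1/\lambda$ shows that the oscillation of $\psi$ is at most $2\theta/\lambda$. Therefore
\begin{equation}\label{varpsi}
\var\{\psi(Y)\}\le2\theta\Lambda/\lambda\le2\theta^2\delta/\lambda .
\end{equation}

\step{2}{Bound the inactive coefficients.}
For $k\notin\cI$, the arrangement $\mathbf y$ induced by $X_k$ has law $\mu^{\otimes n}$. So $\mathcal L_k=\prod_{i<n}K(y_i,y_{i+1})$ has mean one. By Markov's inequality, with probability at least $1-pe^{-nJ(\delta)}$ we have $\log\mathcal L_k\le nJ(\delta)$ for all $k\notin\cI$. Using $\psi\ge0$ and $\Lambda\le\theta/\lambda$, this implies
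\[
\theta\sum_{i=1}^nh(y_i,y_{i+1})\le n\theta\delta+\frac{2\theta}{\lambda}+2\sum_{i=1}^n\{\psi(Y_i)-\Lambda\}.
\]
The last sum does not depend on $k$. By (\ref{varpsi}) and Bernstein's inequality, it is at most $Cn\theta(\sqrt{\delta x/N}+x/N)$ with probability at least $1-e^{-x}$.

Next put $\bar g(y)=\int g(y,y')\,d\mu(y')$, which lies in $[0,2D]$ and has mean $\Gamma$. Since $Dh(y,y')=g(y,y')-\bar g(y)-\bar g(y')+\Gamma$,
\[
S(\mathbf y)-\frac1n\sum_{i=1}^nh(y_i,y_{i+1})=\frac2{nD}\sum_{i=1}^n\{\bar g(Y_i)-\Gamma\}.
\]
This does not depend on $k$ either. By Hoeffding's inequality, it is at most $C\sqrt{x/n}$ with probability at least $1-e^{-x}$.

Let $1\le x\le c_0N$. On these events, $S\le\delta+Cr(\delta,x)$ for every inactive predictor. On the event of Lemma~\ref{comp}, the same bound follows for $\wh\omega_k$ with a larger $C$. When $S<0$, we use $S+C\sqrt{|S|x/N}\le C^2x/(4N)$ here. The total failure probability is at most $pe^{-nJ(\delta)}+Ce^{-x}$. Treating the other values of $x$, and choosing $x$, as in Step 3 of Appendix~\ref{appB} proves the inequality.

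\step{3}{Bound $J$ from below.}
For every $\theta\ge0$, the variational formula for entropy gives
\begin{equation}\label{DV}
J(\delta)\ge\theta\delta-\log\iint e^{\theta h}\,d\mu\,d\mu .
\end{equation}
Under $\mu\otimes\mu$, the kernel $h$ has mean zero and is bounded by $1/\lambda$. Its variance is at most one, because $h(y,y')^2\le h(y,y)h(y',y')$. The logarithm in (\ref{DV}) is thus at most $\lambda^2\phi(\theta/\lambda)$. Take $\theta=\lambda\log(1+\delta/\lambda)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm3}}

Write $\delta=\delta_n$.

\step{1}{Prove part (a).}
The hypothesis implies $(1+\eta)\delta\le1$. By convexity, $nJ\{(1+\eta/4)\delta\}\ge(1+\eta/4)\log p$. Apply Theorem~\ref{thm2} at $(1+\eta/4)\delta$ with $z=\eta\delta/8$. It shows that, with probability tending to one, no inactive predictor is selected.

For large $n$, missing an active predictor requires a deviation larger than $\eta\omega_k/8$ in (\ref{bern}). The probability of missing any is therefore at most $Cq\exp(-c\eta^2M_n)\to0$.

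\step{2}{Construct a random arrangement of small relative entropy.}
Fix $\zeta\in(0,1/20)$, and let $\nu$ be the optimal coupling at $\delta$. Put $Q_\pm=\int g_\pm\,d\nu-\Gamma_\pm$, so that $Q_++Q_-=D\delta$. Each $Q_\pm$ is an integral of covariances of $I(Y\in A_t)$ and $I(Y'\in A_t)$ under $\nu$. These are nonnegative because $K$ is positive semidefinite, so $Q_\pm\ge0$.

Independently of the data, generate a stationary Markov chain $Y_1^*,\dots,Y_n^*$ whose consecutive pairs have law $(1-\zeta)\nu+\zeta\mu\otimes\mu$. Obtain $Y_i^\circ$ from $Y_i^*$ by replacing it with $m$, independently for each $i$, with probability
\[
\rho_\pm=\zeta\min\Big(1,\frac{D\delta}{R_\pm\beta_\pm^2}\Big)\qquad\text{when }Y_i^*\in B_\pm .
\]
Let $\pi$ be the vector of ranks of $Y_1^\circ,\dots,Y_n^\circ$, with ties broken at random, and let $\Pi$ be its law. If the $Y_i^*$ were independent, $\pi$ would have the uniform law $\mathcal U$. Data processing, the chain rule and convexity give
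\begin{equation}\label{cost}
\KL(\Pi\|\mathcal U)\le(n-1)(1-\zeta)J(\delta)\le(1-\zeta)\log p .
\end{equation}
Arrange the observed responses by letting $y_i$ be their $\pi_i$th order statistic.

\step{3}{Evaluate the statistic on this arrangement.}
Let $n^\circ(t)=\#\{i:Y_i^\circ\in A_t\}$. The sets $\{i:Y_i^\circ\in A_t\}$ and $\{i:y_i\in A_t\}$ are nested, since both consist of the highest ranks or both consist of the lowest ranks. Each position lies in two pairs. Hence
\begin{equation}\label{low}
DS(\mathbf y)\ge\Big\{\frac1n\sum_{i<n}g(Y_i^\circ,Y_{i+1}^\circ)-\Gamma\Big\}-\frac2n\int_T\{n^\circ(t)-n\wh\gamma(t)\}_+\,d\mu(t)=:\Xi_1-\Xi_2 .
\end{equation}
The transition operator of the chain has norm at most $1-\zeta$ on the mean-zero functions in $L^2(\mu)$. Summing covariances shows that a sum of at most $n$ consecutive terms $f(Y_i^\circ,Y_{i+1}^\circ)$, or $f(Y_i^\circ)$, has variance at most $CnEf^2/\zeta$.

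We have $Eg_\pm(Y_1^\circ,Y_2^\circ)=(1-\rho_\pm)^2\{\Gamma_\pm+(1-\zeta)Q_\pm\}$, with $\rho_\pm\le\zeta$ and $\rho_\pm\Gamma_\pm\le\zeta D\delta$. Using also $g_\pm^2\le R_\pm g_\pm$ and (\ref{size}), we get
\[
E\Xi_1\ge(1-7\zeta)D\delta-\frac{2D}{n},\qquad
\var(\Xi_1)\lesssim\frac{D^2+RD\delta}{\zeta n}=\frac{(D\delta)^2}{\zeta M_n}.
\]

For $t\in T_\pm$, the variable $n^\circ(t)-n\wh\gamma(t)$ has mean $-n\rho_\pm\gamma(t)$ and variance at most $Cn\gamma(t)/\zeta$. Since $(z-s)_+\le z^2/(4s)$ for $s>0$, its positive part has mean at most $C/(\zeta\rho_\pm)$. By (\ref{size}),
\[
E\Xi_2\lesssim\sum_\pm\frac{R_\pm}{\zeta\rho_\pm n}\lesssim\frac1{\zeta^2}\Big(\frac Rn+\frac D{n\delta}\Big)=\frac{D\delta}{\zeta^2M_n}.
\]
By (\ref{low}) and the inequalities of Chebyshev and Markov, $S(\mathbf y)\ge(1-8\zeta)\delta$ with probability tending to one.

Apply Lemma~\ref{comp} with $x=\sqrt{M_n}$, which is allowed for large $n$ because $M_n\le N$. For this $x$, we have $r(s,x)/s\to0$ uniformly in $s\ge\delta/2$. Hence $\wh\omega(\mathbf y)\ge(1-9\zeta)\delta$ with probability tending to one.

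\step{4}{Prove part (b).}
Let $\mathcal B$ be the set of permutations of the sorted responses that give $\wh\omega\ge(1-9\zeta)\delta$. It depends on the responses only. Since $\pi$ is independent of them, Step 3 shows that $\Pi(\mathcal B)\to1$ in probability. By (\ref{cost}) and data processing,
\[
\Pi(\mathcal B)\log\{1/\mathcal U(\mathcal B)\}\le(1-\zeta)\log p+\log2 .
\]
So $\mathcal U(\mathcal B)\ge p^{-1+\zeta/2}$ with probability tending to one.

Given the responses, the inactive predictors induce independent uniform arrangements. The number of them with $\wh\omega_k\ge(1-9\zeta)\delta$ is then binomial with parameters $p-q$ and $\mathcal U(\mathcal B)$. It therefore exceeds $p^{\zeta/2}/4$ with probability tending to one.

Since $\zeta$ is arbitrary, this gives the lower bound on the maximum. The upper bound follows from Theorem~\ref{thm2} as in Step 1, and is trivial at levels of $1$ or more. Finally, (\ref{bern}) and $b_k\ge0$ show that a predictor with $\omega_k\le(1-\eta)\delta$ has $\wh\omega_k\le(1-\eta/2)\delta$ with probability tending to one. Taking $\zeta<\eta/20$ shows that it is outranked by more than $d$ inactive predictors. \hfill$\square$

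\section{Proof of Theorem~\ref{thm4}}

Write $\delta=\delta_n$, let $\nu$ be the optimal coupling at $\delta$, and fix a small $\zeta>0$. For large $n$ the median $m$ is the largest atom, so $\beta_++\beta_-=\varepsilon$. We convert $\nu$ into a predictor with a comparable signal and with mutual information below $J(\delta)$.

\step{1}{Bound $J(\delta)$ from below.}
Define $\sigma_\pm(A)=\nu\{(A\cap B_\pm)\times B_\pm\}$, with total mass $s_\pm$. Let $f\le1$ be the $\mu$-density of $\sigma_++\sigma_-$. The function $w(y)=g(y,y)$ is monotone on each $B_\pm$ and at most $R_\pm$ there. We have $g(y,y')\le w(y)$, and $g(y,y')=0$ unless $y$ and $y'$ lie in the same half-line. Hence
\[
D\delta\le\int g\,d\nu\le\int w\,d\sigma_++\int w\,d\sigma_- .
\]
Call a side \emph{heavy} if $s_\pm R_\pm\ge\zeta D\delta$. From now on, sums over $\pm$ run over the heavy sides. Put $\sigma=\sum_\pm\sigma_\pm$ and $s=\sum_\pm s_\pm$. Then $\int w\,d\sigma\ge(1-2\zeta)D\delta$. By (\ref{size}), every heavy side satisfies
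\begin{equation}\label{heavy}
ns_\pm\ge\zeta N\delta\to\infty,\qquad s_\pm\ge\zeta\delta\beta_\pm/32 .
\end{equation}
Put $\Delta_\pm=\int\log(f\beta_\pm/s_\pm)\,d\sigma_\pm$. This is $s_\pm$ times a relative entropy, so it is nonnegative. Let
\[
\mathcal H=\sum_\pm\{\Delta_\pm+s_\pm\log(1/\beta_\pm)\}.
\]
Map $(y,y')$ to $y$ if both lie in the same heavy half-line, and to one extra point otherwise. On a heavy $B_\pm$, the images of $\nu$ and $\mu\otimes\mu$ have $\mu$-densities $f$ and $\beta_\pm$. The extra point contributes at least $(1-s)\log(1-s)\ge-s$ to their relative entropy. By data processing and (\ref{heavy}),
\begin{equation}\label{JH}
J(\delta)\ge\sum_\pm\{\Delta_\pm+s_\pm\log(s_\pm/\beta_\pm^2)-s_\pm\}\ge\{1-a-o(1)\}\mathcal H .
\end{equation}
The last step uses $\log(1/\delta)\le\{a+o(1)\}\log(1/\beta_\pm)$, which holds because $\beta_\pm\le\varepsilon$.

\step{2}{Construct the predictor.}
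Cut each heavy half-line into the interval $\{w\le\zeta\delta R_\pm\}$ and further intervals on which $w$ varies by a factor of at most $1+\zeta$. Drop those of $\sigma$-measure zero, and list the others from left to right as $C_1,\dots,C_\ell$. For fixed $\zeta$ we can take $\ell=O\{\log(2/\delta)\}$, so $\log\ell=o\{\log(1/\varepsilon)\}$.

Let $\chi=1-a-\zeta$. If $Y\in C_j$, set $X_0=j$ with probability $\chi f(Y)$. In all other cases set $X_0=0$. Put $\varpi_j=\pr(X_0=j)=\chi\sigma(C_j)$ for $j\ge1$. The function $j\mapsto\pr(Y\ge t\mid X_0=j)$ is monotone on $j\ge1$, so (\ref{pieces}) holds with $L=2$.

The thresholds $t\in T$ with $C_j\subset A_t$ have $\mu$-measure $\inf_{C_j}w$. For these, $\pr(Y\in A_t\mid X_0=j)=1$ and $\gamma(t)\le\varepsilon$. By (\ref{size}), the intervals $\{w\le\zeta\delta R_\pm\}$ contribute at most $64\zeta D\delta$ to $\int w\,d\sigma$. Hence
\[
D\,\xi(X_0,Y)\ge(1-\varepsilon)^2\sum_{j\ge1}\varpi_j\inf_{C_j}w\ge(1-\varepsilon)^2\chi\,\frac{1-66\zeta}{1+\zeta}\,D\delta .
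\]
For small $\zeta$ and large $n$, this gives $\xi(X_0,Y)\ge(1-a-\eta)\delta$.

\step{3}{Bound the likelihood ratio.}
Let $\iota$ be the logarithm of the density of $(X_0,Y)$ with respect to the product of its marginals. On $\{X_0=0\}$ we have $\iota\le-\log(1-s)\le2s$. On $\{X_0=j\}$ with $j\ge1$, we have $\iota=\log\{f(Y)/\sigma(C_j)\}\le\log(1/\varpi_j)$. A law on $\ell$ points has entropy at most $\log\ell$, so
\[
E\{\iota I(X_0\ge1)\}\le\chi\sum_\pm\Big\{\int\log f\,d\sigma_\pm+s_\pm\log(\ell/s_\pm)\Big\}=\chi(\mathcal H+s\log\ell).
\]
The negative part of $\iota$ satisfies $e^\iota\iota_-\le1$, which gives $E\{\iota_-I(X_0\ge1)\}\le s$. Together with (\ref{JH}),
\[
E\iota_+\le\chi\mathcal H+s\log\ell+3s=\{\chi+o(1)\}\mathcal H\le\{1-\zeta+o(1)\}J(\delta).
\]
The function $z\log^2z$ is increasing and concave on $(0,e^{-2})$. For large $n$, (\ref{heavy}) gives $\ell/s_\pm\le\beta_\pm^{-3}$. Hence
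\[
nE\iota_+^2\le4ns^2+\sum_\pm ns_\pm\log^2(\ell/s_\pm)\lesssim\sum_\pm\frac{(n\mathcal H)^2}{ns_\pm}=o(\log^2p),
\]
by (\ref{heavy}) and (\ref{JH}). Chebyshev's inequality, applied to $\iota_+$, shows that a sum of $n$ independent copies of $\iota$ exceeds $(1-\zeta/2)\log p$ with probability $o(1)$.

\step{4}{Change the measure.}
Under $P_k$, let $(X_k,Y)$ have the law of $(X_0,Y)$, and let the other predictors be independent copies of $X_0$, independent of this pair. Under $P_0$, let all coordinates be independent with the same marginals. By Step 3, the likelihood ratio of the sample under $P_k$ against $P_0$ exceeds $p^{1-\zeta/2}$ with $P_k$-probability $o(1)$, uniformly in $k$. Therefore
\[
\frac1p\sum_{k=1}^pP_k(k\in\mathcal S)\le o(1)+p^{-\zeta/2}\sum_{k=1}^pP_0(k\in\mathcal S)\le o(1)+d\,p^{-\zeta/2}\to0 .
\]
This proves the theorem. \hfill$\square$

\section*{References}

\refmark arXiv:2506.13671 (2025). Do more observations bring more information in rare events?

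\refmark Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\refmark B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.

\refmark Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM Journal on Mathematical Analysis}, \textbf{52}, 709--717.

\refmark Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association}, \textbf{116}, 2009--2022.

\refmark Chen, L.-P. (2020). A note of feature screening via rank-based coefficient of correlation. arXiv:2008.04456.

\refmark Chen, S., Peng, H. and Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. arXiv:2603.27085.

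\refmark Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

\refmark Deng, L. and Zhang, Y. (2022). Model-free, monotone invariant and computationally efficient feature screening with data-adaptive threshold. arXiv:2207.13522.

\refmark Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scandinavian Journal of Statistics}, \textbf{40}, 21--41.

\refmark Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B}, \textbf{70}, 849--911.

\refmark Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. \emph{Journal of the American Statistical Association}, \textbf{107}, 1129--1139.

\refmark Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. \emph{Biometrika}, \textbf{110}, 283--299.

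\refmark Liu, S., Shao, Q. and Xu, J. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

\refmark Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. \emph{Biometrika}, \textbf{100}, 229--234.

\refmark Mukherjee, S. (2016). Estimation in exponential families on permutations. \emph{The Annals of Statistics}, \textbf{44}, 853--875.

\refmark Shi, H., Drton, M. and Han, F. (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika}, \textbf{109}, 317--333.

\refmark Wang, H. (2020). Logistic regression for massive data with rare events. \emph{Proceedings of the 37th International Conference on Machine Learning}.

\refmark Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

\end{document}
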